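# Finite element error analysis for optimal control of the time-dependent Navier–Stokes equations with pointwise velocity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study distributed optimal control of the time-dependent Stokes and Navier–Stokes equations in convex polygons and polyhedra. The flow starts from rest, the control is unconstrained, and the velocity must lie in a closed convex neighbourhood of the origin at every point in space and time. The problem is discretized by Taylor–Hood elements on quasi-uniform meshes and a semi-implicit Euler scheme, with the constraint imposed at the vertices. For every local solution with quadratic growth, a property that is automatic in the Stokes case, we prove an error bound of order $(h+k)^{1/2}$ for control, velocity and pressure. If the constraint is inactive at the final time, the order is $h+k$. An example shows that first order can fail without this condition. The proofs rest on new regularity results for the optimal control and the multiplier.

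**Keywords:** optimal control, Navier–Stokes equations, pointwise state constraints, regularity of multipliers, finite elements, error estimates

## 1. Introduction

We analyze a space-time discretization of the flow control problem

$$
\text{(P)}\quad\begin{cases}
\text{minimize} & \dfrac12\displaystyle\int_Q|v-z|^2\,dx\,dt+\dfrac\alpha2\int_Q|u|^2\,dx\,dt\\[1mm]
\text{subject to} & \partial_tv-\Delta v+N(v,v)+\nabla p=u,\quad \nabla\cdot v=0\quad\text{in }Q,\\
& v=0\ \text{ on }(0,T)\times\partial\Omega,\qquad v(0)=0,\\
\text{and} & v(t,x)\in K\quad\text{a.e. in }Q.
\end{cases}
$$

Here $\Omega\subset\mathbb R^d$, $d=2,3$, is a convex polygon or polyhedron, $Q=(0,T)\times\Omega$, $z\in L^2(Q)^d$ and $\alpha>0$. We take $N(v,w)=(v\cdot\nabla)w$ for the Navier–Stokes equations and $N=0$ for the Stokes equations. States are strong solutions, and any positive viscosity can be scaled to one. The set $K\subset\mathbb R^d$ is closed and convex and has the origin in its interior. The main examples are boxes and the speed limit $K=\{|y|\le\varrho\}$.

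The error analysis of flow control with pointwise velocity constraints began with de los Reyes, Meyer and Vexler (2008). For the stationary Stokes equations with bounded controls, they derived orders up to $h^{2-d/2-\varepsilon}$ from maximum norm estimates for the state equation. For scalar elliptic equations, Casas, Mateos and Vexler (2014) later showed that the multiplier belongs to $H^{-1}$ and obtained the order $h|\log h|$. Scalar parabolic problems were treated by Deckelnick and Hinze (2011) and by Christof and Vexler (2021), who reach $k^{1/2}+h$ up to logarithms for the heat equation.

Less is known for time-dependent flows. There are optimality conditions under state constraints, see Wang (2002), and error estimates under control constraints, see Casas and Chrysafinos (2012). The closest result is that of Leykekhman, Vexler and Wagner (2024). They prove the order $|\log k|(k^{1/2}+h)$ for the Stokes equations when one weighted spatial integral of the velocity is constrained at each time. We know of no published error estimate for constraints that are pointwise in space and time, even for $N=0$.

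There are three obstacles. Square integrable controls need not produce bounded velocities. The Stokes system has no maximum principle. Finally, the adjoint equation determines the multiplier only up to a gradient, so that regularity of the control does not pass directly to the multiplier.

Let $(\bar u,\bar v,\bar p)$ be a local solution of (P) with quadratic growth. We show that a Taylor–Hood discretization with mesh size $h$ and time step $k$ has local solutions satisfying

$$
\|\bar u-\bar u_{kh}\|_{L^2(Q)}+\|\bar v-\bar v_{kh}\|_{L^\infty(0,T;H^1(\Omega))}+\|\bar p-\bar p_{kh}\|_{L^2(Q)}\le C\,(h+k)^\sigma .
$$

This always holds with $\sigma=1/2$. It holds with $\sigma=1$ if the constraint is inactive at $t=T$. Nothing else is assumed about the active set, the data need not be small, and $h$ and $k$ are not coupled. For bounded $K$, the estimate applies to all discrete global solutions if $\bar v$ is the unique global solution. We also construct a Stokes problem in which the pressure causes an impulse in the multiplier at $t=T$, and first order fails. The exact order in that situation remains open. Unlike the stationary theory cited above, our analysis does not cover control constraints or constraints on a subdomain.

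The proof has four main ingredients.

1. The pressure of the Stokes resolvent is harmonic. As a result, the resolvent preserves the constraint up to a first order error, which gives spatial regularity.
2. The multiplier locally takes values in a pointed cone. This controls its gradient part.
3. The edge bubbles of the Taylor–Hood element can restore the divergence constraint without changing vertex values. Hence the vertex constraints proposed by de los Reyes, Meyer and Vexler (2008, Section 6.3) admit an exactly feasible interpolant, and sharp maximum norm estimates are not needed.
4. A proximal comparison problem transfers quadratic growth to the discrete problem.

Section 2 fixes the setting, and Section 3 contains the regularity theory. The discretization and the interpolation estimates follow in Sections 4 and 5. The main theorem is proved in Section 6. Section 7 treats special cases and the counterexample.

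## 2. Notation and assumptions

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and add the index $Q$ for $L^2(Q)$. The norm of $H^j(\Omega)$ is $\|\cdot\|_j$, and $L^p(Y)$ stands for $L^p(0,T;Y)$. The notation $a\lesssim b$ means $a\le Cb$.

**Assumption 2.1** *The domain $\Omega$ is a bounded convex polygon or polyhedron, $z\in L^2(Q)^d$, and $K$ is closed and convex with $\{|y|\le2r\}\subset K$ for some $r>0$.*

Let $V$ be the space of solenoidal fields in $H^1_0(\Omega)^d$, $H$ its closure in $L^2(\Omega)^d$, $P$ the orthogonal projection onto $H$, and $A$ the Stokes operator. We use three known facts.

- **(F1)** $D(A)=H^2(\Omega)^d\cap V$, and $Aw=-\Delta w+\nabla\pi_w$ with $\int_\Omega\pi_w=0$ and $\|w\|_2+\|\pi_w\|_1\lesssim\|Aw\|$ (Kellogg and Osborn, 1976; Dauge, 1989). Taking the divergence shows that $\pi_w$ is harmonic.
- **(F2)** If $g\in H^1_0(\Omega)^d$, then $g-Pg=\nabla q$ with $\|q\|_2\lesssim\|g\|_1$. This is the regularity of the Neumann problem on convex domains (Grisvard, 1985).
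- **(F3)** On a bounded Lipschitz domain $U$, the divergence has a linear right inverse $\mathcal B_U$ on functions of mean zero. It is bounded from $L^2(U)$ to $H^1_0(U)^d$ and from $H^1_0(U)$ to $H^2_0(U)^d$ (Galdi, 1994, Section III.3).

We fix $\beta=15/16$ and note that $D(A^{7/8})\hookrightarrow W^{1,4}(\Omega)^d\hookrightarrow C^{0,1/4}(\bar\Omega)^d$.

**Lemma 2.1** *Every $w\in D(A)$ satisfies $\|\pi_w\|\lesssim\|A^\beta w\|$.*

*Proof.* Let $g\in H_0^1(\Omega)^d$ with $\|g\|_1=1$. By (F2), the zero extension of $Pg$ is bounded in $H^{1/4}(\mathbb R^d)^d$, and it is solenoidal. Shrink its support towards an interior point by the factor $1+s$ and mollify at scale $cs$. This gives $g_s\in V$ with $\|Pg-g_s\|+s\|g_s\|_1\lesssim s^{1/4}$. Hence $Pg$ is bounded in $(H,V)_{1/4,\infty}\hookrightarrow D(A^{1-\beta})$. It follows that

$$|(\nabla\pi_w,g)|=|(A^\beta w,A^{1-\beta}Pg)-(\nabla w,\nabla g)|\lesssim\|A^\beta w\|,$$

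and (F3) gives the claim. ∎

The state space is $X=\{v\in H^1(H)\cap L^2(D(A)):v(0)=0\}$. The operator $\mathcal L=\partial_t+A$ is an isomorphism from $X$ onto $L^2(H)$, and we set $\|v\|_X=\|\mathcal Lv\|_Q$. Expanding the square shows that this norm dominates $\|v'\|_Q$, $\|Av\|_Q$ and $\max_t\|\nabla v(t)\|$. The inequalities of Hölder and Sobolev give

$$
\begin{aligned}
\|N(a,b)\|_Q+\|N(b,a)\|_Q&\lesssim\|a\|_{L^\infty(H^1)}\|b\|_{L^2(W^{1,4})},\\
\|b\|_{L^2(W^{1,4})}&\lesssim\|b\|_Q^{1/8}\|b\|_X^{7/8}.
\end{aligned}\tag{1}
$$

The gradient part of a control does not affect the velocity. So the cheapest control producing $v$ is $E(v)=\mathcal Lv+PN(v,v)$, and (P) amounts to minimizing

$$J(v)=\tfrac12\|v-z\|_Q^2+\tfrac\alpha2\|E(v)\|_Q^2\quad\text{over}\quad X_{\rm ad}=\{v\in X: v\in K\text{ a.e.}\}.$$

By (1) and the compactness of $X\hookrightarrow L^2(Q)^d$, the functional $J$ is weakly sequentially lower semicontinuous. It has the exact expansion

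$$
J(v+\xi)-J(v)=J'(v)\xi+\tfrac12\|\xi\|_Q^2+\tfrac\alpha2\|E(v+\xi)-E(v)\|_Q^2+\alpha(E(v),N(\xi,\xi))_Q.\tag{2}
$$

By (1) and Young's inequality, for each bounded subset of $X$ there is therefore a $\Lambda>0$ such that

$$
J(v+\xi)-J(v)\ge J'(v)\xi+\tfrac\alpha4\|\xi\|_X^2-\Lambda\|\xi\|_Q^2\tag{3}
$$

whenever $v$ and $v+\xi$ belong to that set.

We call $v\in X_{\rm ad}$ *stationary* if $J'(v)(\phi-v)\ge0$ for all $\phi\in X_{\rm ad}$. Local solutions are stationary. For the error estimates we need the following condition, which is customary for nonconvex problems, see Neitzel, Pfefferer and Rösch (2015).

**Assumption 2.2 (Quadratic growth)** *There are $\kappa,\rho_0>0$ such that $\bar v\in X_{\rm ad}$ satisfies*

$$J(v)\ge J(\bar v)+\kappa\|v-\bar v\|_X^2\quad\text{for all }v\in X_{\rm ad}\text{ with }\|v-\bar v\|_X\le\rho_0 .$$

## 3. Regularity of stationary points

From here through Lemma 6.2, $v$ is a stationary point with $\|v\|_X+\|z\|_Q\le M$, and $u=E(v)$. Constants depend on $v$ and $z$ only through $M$, and through $t_*$ where condition (T) below is assumed. This uniformity is needed in Section 6. Functions are extended by zero outside $[0,T]$, and $v_s=v(\cdot-s)$.

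We begin with a comparison by translation, in the manner of Savaré (1998).

**Lemma 3.1** *For $0<s<T$,*

$$\|v_s-v\|_X^2+\|u(\cdot+s)-u\|_Q^2+J'(v)(v_s-v)\lesssim s.$$

*Moreover, $v$ is bounded in $L^4(D(A))$ and in $C^{0,1/32}([0,T];D(A^\beta))$.*

*Proof.* We have $v_s\in X_{\rm ad}$, $E(v_s)=u_s$ and $\|v_s-v\|_Q\lesssim s$. Thus (3) gives

$$\tfrac\alpha4\|v_s-v\|_X^2+J'(v)(v_s-v)+\tfrac\alpha2\int_{T-s}^T\|u\|^2dt\lesssim s.$$

All three terms are nonnegative, and $\|u_s-u\|_Q\lesssim\|v_s-v\|_X$. This proves the first claim. By interpolation, $\|A^\beta(v_s-v)\|_Q\lesssim s^{1-\beta/2}=s^{17/32}$. The embedding theorems for vector-valued Nikolskii spaces (Simon, 1990) give the remaining bounds. ∎

Thus $v$ has a modulus of continuity on $\bar Q$ that depends only on $M$. Since $v$ vanishes initially and on the boundary, we can fix $t_*>0$ and convex open sets $\Omega_0\Subset\Omega_1\Subset\Omega_2\Subset\Omega_3\Subset\Omega$ with

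$$|v|\le r\quad\text{outside }(t_*,T]\times\Omega_0.\tag{4}$$

The next proof adapts the resolvent method of Brezis and Stampacchia (1968) to a resolvent that need not preserve the constraint.

**Lemma 3.2** *We have $\|u\|_{L^2(V)}+\|v\|_{L^2(H^3(\Omega_3))}\lesssim1$.*

*Proof. Step 1: localization of the convective term.* By Lemma 3.1 and (F2), $b=PN(v,v)$ is bounded in $L^\infty(H)\cap L^2(H^1)$, but it need not vanish on $\partial\Omega$. Choose a convex open set $U$ with $\Omega_3\Subset U\Subset\Omega$ and $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $U$. Then

$$b_0=\chi b-\mathcal B_{\Omega\setminus\bar U}(\nabla\chi\cdot b)$$

is bounded in $L^\infty(H)\cap L^2(V)$ and equals $b$ on $U$.

Let $y=\mathcal L^{-1}(b-b_0)$. Since $\|A^\beta e^{-tA}\|\le t^{-\beta}$, the field $y$ is bounded in $L^\infty(D(A^\beta))$. Its vorticity $\partial_iy_j-\partial_jy_i$ solves the homogeneous heat equation in $(-\infty,T)\times U$. Since $\Delta y_j=\sum_i\partial_i(\partial_iy_j-\partial_jy_i)$, all spatial derivatives of $\Delta y$ are bounded on compact subsets of $U$, uniformly in time. Put $\psi=v+y$ and $g=\mathcal L\psi=u-b_0$.

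*Step 2: an admissible variation.* Let $R_\varepsilon=(1+\varepsilon A)^{-1}$, $A_\varepsilon=AR_\varepsilon$, and

$$w=R_\varepsilon\psi-y=v-\varepsilon A_\varepsilon\psi\in X.$$

We have $\|w-v\|_{L^\infty(Q)}\lesssim\varepsilon^{1/16}\|A^\beta\psi\|_{L^\infty(H)}$. By (4), $w\in K$ outside $\Omega_0$ for small $\varepsilon$. Furthermore,

$$w-\varepsilon\Delta w=v+\varepsilon\,(\Delta y-\nabla\pi_{R_\varepsilon\psi}).$$

The pressure is harmonic, and Lemma 2.1 bounds it in $L^\infty(L^2)$. So the expression in parentheses is bounded on $(0,T)\times\Omega_0$.

Let $s_K(\theta)=\sup_{a\in K}\theta\cdot a$. For every unit vector $\theta$, the scalar maximum principle on $\Omega_0$ gives $\theta\cdot w\le s_K(\theta)+C\varepsilon$. Since $s_K(\theta)\ge2r$, we conclude that $w/(1+c\varepsilon)\in X_{\rm ad}$ for a fixed $c$. Stationarity yields

$$J'(v)A_\varepsilon\psi\le-cJ'(v)v\lesssim1.$$

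*Step 3: the estimate.* As $v$ is bounded in $L^\infty(W^{1,4})$, we have $|J'(v)\phi-\alpha(u,\mathcal L\phi)_Q|\lesssim\|\phi\|_{L^2(V)}$. Also,

$$\|A^{1/2}A_\varepsilon\psi\|_Q\le\|AA_\varepsilon^{1/2}\psi\|_Q\le\|A_\varepsilon^{1/2}g\|_Q .$$

Step 2 now gives $(g+b_0,A_\varepsilon g)_Q\lesssim1+\|A_\varepsilon^{1/2}g\|_Q$, and hence $\|A_\varepsilon^{1/2}g\|_Q\lesssim1$. Letting $\varepsilon\to0$ bounds $g$, $u$ and $A\psi$ in $L^2(V)$. Finally, $\Delta v=-A\psi+\nabla\pi_\psi-\Delta y$ is bounded in $L^2(H^1_{\rm loc}(U))$, which gives the $H^3$ bound. ∎

Integrating by parts in the convective term, we can now write

$$J'(v)\phi=\alpha(u,\mathcal L\phi)_Q+(f,\phi)_Q,\qquad f=v-z+f_0,\qquad\|f_0\|_Q\lesssim1.\tag{5}$$

Here $(f_0,\phi)_Q=\alpha(u,N(v,\phi)+N(\phi,v))_Q$ for all $\phi\in L^2(H_0^1)^d$.

Since $v$ is continuous, it minimizes the linear functional $J'(v)$ over the admissible elements of $X_c=X\cap C(\bar Q)^d$. In this space, $0$ is a Slater point. The multiplier rule of convex programming gives a vector measure $\mu=\theta|\mu|$ on $\bar Q$, with $|\theta|=1$, such that

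$$J'(v)\phi=-\int\phi\cdot d\mu\quad(\phi\in X_c),\qquad\theta\cdot(a-v)\le0\quad|\mu|\text{-a.e., for all }a\in K.\tag{6}$$

In particular, $\theta\cdot v\ge2r$ holds $|\mu|$-a.e., and $\mu$ vanishes where $v\in\operatorname{int}K$.

More regularity in time is available under the condition

$$v(t,x)\in\operatorname{int}K\quad\text{for all }t\in[T-t_*,T],\ x\in\bar\Omega.\tag{T}$$

Decreasing $t_*$ if necessary, we use the same number in (4) and (T). The proof tests with second differences, as Frehse (1971) did for the plate obstacle problem.

**Lemma 3.3** *Under* (T), *we have $u(T)=0$ and*

$$\|u'\|_Q+\|v''\|_Q+\|Av'\|_Q+\|v\|_{L^\infty(0,t_*/2;H^3(\Omega_3))}\lesssim1.$$

*Moreover, $J'(v)(v_s-v)\lesssim s^2$ for small $s>0$.*

*Proof.* The measure $\mu$ is supported in $t_*\le t\le T-t_*$. Let $\eta(t)$ be a smooth function that vanishes there and equals one outside $[3t_*/4,T-3t_*/4]$. Then $J'(v)(\eta\phi)=0$ for $\phi\in X_c$, and by density for $\phi\in X$. By (5), $\eta u$ is the solution of

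$$-g'+Ag=-\eta'u-\alpha^{-1}\eta Pf,\qquad g(T)=0.$$

Hence $\eta u$ is bounded in $H^1(H)\cap L^\infty(V)$, and $u(T)=0$.

Next take $\zeta\in C_c^\infty(0,T)$ with $\zeta=1$ on $[t_*/2,T-t_*/2]$. Let $\partial_s$ be the forward difference quotient with step $s$, and $\partial_s^*$ its adjoint. Put $\xi=\zeta\partial_sv$ and $\phi=\partial_s^*(\zeta\xi)$. On the support of $\mu$ we have $s^2\phi=(v-v_s)+(v-v_{-s})$, so (6) implies

$$J'(v)\phi\le-s^{-2}J'(v)(v_s-v).$$

On the other hand, $\|\xi\|_Q\lesssim1$, $\|\phi\|_Q\lesssim\|\xi\|_X$, and

$$
\begin{aligned}
J'(v)\phi&=\alpha(\zeta\partial_su,\ \mathcal L\xi+\zeta'\partial_sv)_Q+(f,\phi)_Q,\\
\zeta\partial_su&=\mathcal L\xi-\zeta'\partial_sv+P\big(N(\xi,v_{-s})+N(v,\xi)\big).
\end{aligned}
$$

The convective terms have norm $\lesssim\|\xi\|_{L^2(V)}\lesssim\|\xi\|_X^{1/2}$. Therefore

$$\tfrac\alpha2\|\xi\|_X^2+s^{-2}J'(v)(v_s-v)\lesssim1.$$

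This proves the last assertion. Together with the bound for $\eta u$, it also gives $\|u'\|_Q\lesssim1$.

For small $s$, Duhamel's formula gives $\|\nabla v(s)\|\lesssim s+s^{1/2}\max_{t\le s}\|\nabla v(t)\|$, so that $\|\nabla v(s)\|\lesssim s$. Thus $\partial_sv(0)$ is bounded in $V$. Testing the equation for $\partial_sv$ with $A\partial_sv$ gives, on $(0,T-s)$,

$$\frac d{dt}\|\nabla\partial_sv\|^2+\|A\partial_sv\|^2\lesssim\|\partial_su\|^2+\|\nabla\partial_sv\|^2.$$

Gronwall's lemma bounds $Av'$ in $L^2(Q)^d$ and $v'$ in $L^\infty(V)$. The equation then bounds $v''$. Finally, $Av=u-v'-PN(v,v)$ is bounded in $L^\infty(0,t_*/2;H^1)$, and interior regularity gives the $H^3$ bound. ∎

From now on, $\sigma=1$ if (T) is assumed and $\sigma=1/2$ otherwise. In both cases, for small $s$,

$$\|u(\cdot+s)-u\|_Q^2+J'(v)(v_s-v)\lesssim s^{2\sigma}.\tag{7}$$

Equation (6) only involves solenoidal test functions. The next lemma recovers the whole measure from them. It uses an integral representation over a cone, of the kind found in Smith (1961).

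**Lemma 3.4** *Let $m\ge0$ be a finite measure on $\bar\Omega_0$, and let $\nu=\vartheta m$ with $|\vartheta|\le1$. Suppose that $\vartheta\cdot a\ge r$ holds $m$-a.e. for some $a\in D(A)$, and that $|\int\phi\cdot d\nu|\le\ell\|\nabla\phi\|$ for all $\phi\in D(A)$. Then*

$$\int|g|\,dm\le C\ell\,\|g\|_{H^1(\Omega_1)}\quad\text{for all continuous }g\in H^1(\Omega_1),$$

*where $C$ depends on $a$ only through a bound for $\|A^\beta a\|$.*

*Proof.* The choice $\phi=a$ gives $m(\bar\Omega_0)\lesssim\ell$. By the theorems of Riesz and de Rham, $\nu=F+\nabla q$ in $\Omega$, where $q$ is a distribution and $\|F\|_{H^{-1}(\mathbb R^d)}\le\ell$.

Fix $x_0\in\bar\Omega_0$ and put $a_0=a(x_0)$. Choose $\rho>0$, independent of $x_0$, such that $B(x_0,2\rho)\Subset\Omega_1$ and $|a-a_0|\le r/2$ on this ball. There, $\vartheta\cdot a_0\ge r/2$. Hence $\vartheta\cdot y\ge0$ for all $y$ in the cone generated by $B(a_0,r/2)$. Take a smooth probability density $\varphi$ with compact support in this cone and in $B(0,\rho)$. Its derivatives can be bounded independently of $x_0$. Define

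$$q_\pm(x)=\int\varphi(y)\,q(x\pm y)\,dy,\qquad\mathcal T_\pm F(x)=\int_0^1\!\!\int\varphi(y)\,y\cdot F(x\pm sy)\,dy\,ds.$$

These are convolutions with compactly supported kernels, so they make sense for distributions. The symbol of $\mathcal T_\pm$ is $\int_0^1\widehat{y\varphi}(\mp s\xi)\,ds=O((1+|\xi|)^{-1})$. Thus $\mathcal T_\pm$ maps $H^{-1}$ boundedly into $L^2$.

On $U=B(x_0,\rho)$, the fundamental theorem of calculus gives $q=q_\pm\mp\mathcal T_\pm\nabla q$. Since $\mathcal T_\pm\nu\ge0$ on $U$, it follows that

$$q_--\mathcal T_-F\ \le\ q\ \le\ q_++\mathcal T_+F\quad\text{on }U.$$

The difference between any two values of $q_+$ or $q_-$ on $U$ is a pairing of $\nabla q=\nu-F$ with a test function that is bounded in $C^1$. After subtracting a constant from $q$, we therefore have $|q_\pm|\lesssim\ell$ on $U$. Consequently $\|q\|_{L^2(U)}\lesssim\ell$ and $\|\nu\|_{H^{-1}(U)}\lesssim\ell$. For $0\le g\in C_c^\infty(U)$ this gives

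$$\frac r2\int g\,dm\le\int g\,a_0\cdot d\nu\lesssim\ell\,\|g\|_{H^1(U)}.$$

For general $g$, apply a partition of unity and mollification to $|g|$. ∎

For small $\tau>0$, set

$$\delta=\tau^\sigma,\qquad\omega=\tau^{\sigma-1},\qquad S\phi=\frac1\tau\int_\tau^{2\tau}\phi_s\,ds.$$

The operator $S$ maps $X$ into $X_c$ and commutes with $\mathcal L$. By (7) and Lemma 3.2, the function $\lambda=S^*u=\tau^{-1}\int_\tau^{2\tau}u(\cdot+s)\,ds$ satisfies

$$\|\lambda-u\|_Q\lesssim\delta,\qquad\|\lambda'\|_Q+\|\lambda\|_{L^2(V)}\lesssim\omega,\qquad\lambda(t)=0\ \text{ for }t\ge T.\tag{8}$$

We average the multiplier in the same way and write

$$m_t=\tau^{-1}|\mu|\big([t+\tau,t+2\tau]\times\cdot\,\big),\qquad\langle m,g\rangle=\int_0^T\!\!\int g(t,\cdot)\,dm_t\,dt=\int Sg\,d|\mu| .$$

**Proposition 3.1** *Let $\tau$ be small. For $g\in L^2(H^1(\Omega_1))$ continuous in $x$, and for $\phi\in X$,*

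$$\langle m,|g|\rangle\lesssim\omega\,\|g\|_{L^2(H^1(\Omega_1))},\tag{9}$$

$$|J'(v)\phi|\le\langle m,|\phi|\rangle+C\delta\|\phi\|_X,\tag{10}$$

$$J'(v)(\phi-v)\ge-\langle m,\operatorname{dist}(\phi,K)\rangle-C\delta\|\phi-v\|_X-C\delta^2.\tag{11}$$

*Proof.* Let $\nu_t=\tau^{-1}\mu([t+\tau,t+2\tau]\times\cdot)=\vartheta_tm_t$. Since $\theta\cdot v\ge2r$ and $v$ is uniformly continuous, we have $\vartheta_t\cdot v(t)\ge r$ for small $\tau$. Testing (5) and (6) with functions of the form $S\phi$ shows that, for a.e. $t$ and all $\phi_0\in D(A)$,

$$-\int\phi_0\cdot d\nu_t=\big(S^*f(t)-\alpha\lambda'(t),\phi_0\big)+\alpha(\nabla\lambda(t),\nabla\phi_0).$$

Lemma 3.4 with $a=v(t)$, together with (8), gives (9).

Next,

$$|J'(v)(\phi-S\phi)|=|\alpha(u-\lambda,\mathcal L\phi)_Q+(f,\phi-S\phi)_Q|\lesssim\delta\|\phi\|_X.$$

Since $|J'(v)S\phi|\le\langle m,|\phi|\rangle$, this proves (10). For (11), write

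$$\phi-v=(S\phi-v)+(1-S)(\phi-v)-(Sv-v).$$

By (6) and Jensen's inequality, $J'(v)(S\phi-v)\ge-\langle m,\operatorname{dist}(\phi,K)\rangle$. The second term has just been estimated, and $J'(v)(Sv-v)\lesssim\delta^2$ by (7). ∎

## 4. Discretization

Let $V_h\subset H_0^1(\Omega)^d$ be the space of continuous piecewise quadratic fields on a simplicial mesh of size $h$. Let $L_h$ be the space of continuous piecewise linear functions, with hat functions $\phi_i$ at the vertices $x_i$. The linear and quadratic nodal interpolants are $i_h$ and $I_h$. Pressures are normalized to have mean zero unless stated otherwise.

**Assumption 4.1** *The meshes are conforming, shape regular and quasi-uniform, and $(V_h,L_h/\mathbb R)$ satisfies the inf-sup condition uniformly. The time grid is $t_n=nk$ with $T/k\in\mathbb N$.*

A sequence $(y^n)$ with $y^0=0$ defines four functions of time. On $(t_{n-1},t_n]$ we set $y=y^n$, $y^-=y^{n-1}$ and $d_ty=(y^n-y^{n-1})/k$, and $\hat y$ is the piecewise linear interpolant.

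The discrete problem $(\mathrm P_{kh})$ is to minimize the cost in (P) over controls $u^n\in V_h$, subject to $v^n(x_i)\in K$ for all $n$ and $i$. The state $(v^n,p^n)\in V_h\times L_h$ is defined by $v^0=0$ and

$$(d_tv^n+N(v^{n-1},v^{n-1}),\phi)+(\nabla v^n,\nabla\phi)-(p^n,\nabla\cdot\phi)+(\nabla\cdot v^n,\psi)=(u^n,\phi)$$

for all $(\phi,\psi)\in V_h\times L_h$.

Let $Z_h\subset V_h$ be the subspace of discretely solenoidal fields, $P_h$ the $L^2$ projection onto $Z_h$, and $A_h:Z_h\to Z_h$ the discrete Stokes operator. Let $X_h$ be the space of sequences in $Z_h$ with $y^0=0$, and put

$$\mathcal L_hy=d_ty+A_hy,\qquad\|y\|_{X_h}=\|\mathcal L_hy\|_Q,\qquad E_h(y)=\mathcal L_hy+P_hN(y^-,y^-).$$

As before, $(\mathrm P_{kh})$ reduces to minimizing

$$J_h(y)=\tfrac12\|y-z\|_Q^2+\tfrac\alpha2\|E_h(y)\|_Q^2\quad\text{over}\quad X^h_{\rm ad}=\{y\in X_h:\ i_hy\in K\},$$

with control $E_h(y)$. Expanding the square shows that $\|y\|_{X_h}^2$ dominates $\|d_ty\|_Q^2$, $\|A_hy\|_Q^2$, $\max_n\|\nabla y^n\|^2$ and $\sum_n\|\nabla(y^n-y^{n-1})\|^2$.

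For the Stokes problem with right-hand side $g\in L^2(\Omega)^d$, the standard estimates (Girault and Raviart, 1986) bound the velocity error by $Ch^{2-j}\|g\|$ in $H^j$, $j=0,1$, and the pressure error by $Ch\|g\|$ in $L^2$. By interpolation, $\|w-P_hw\|\lesssim h\|w\|_1$ for $w\in V$.

Following Heywood and Rannacher (1982), we use the lift $G_h=A^{-1}PA_h$. For $y\in Z_h$, the standard estimates and inverse inequalities give

$$h^{-2}\|y-G_hy\|+h^{-1}\|y-G_hy\|_1+h^{-1}\|i_hy-G_hy\|_1+\|y\|_{W^{1,4}}\lesssim\|A_hy\|,$$

as well as $\|y\|_{W^{1,6}}\lesssim\|A_hy\|$ and $\|G_hy\|\lesssim\|y\|$. For $e\in X_h$, the function $e^c=G_h\hat e\in X$ therefore satisfies

$$
\begin{aligned}
\|e^c\|_X+h^{-2}\|e^c-\hat e\|_Q+h^{-1}\|e^c-i_h\hat e\|_{L^2(H^1)}&\lesssim\|e\|_{X_h},\\
\|e^c-e\|_Q+\|e^c-e^-\|_Q&\lesssim(k+h^2)\|e\|_{X_h}.
\end{aligned}\tag{12}
$$

It also follows that (1), (2) and (3) hold for $X_h$, $E_h$ and $J_h$, uniformly in $h$ and $k$. In (2), the term $N(\xi,\xi)$ becomes $N(\xi^-,\xi^-)$.

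In the rest of the paper, $\tau=h+k$, and $\tau$ is sufficiently small. Thus $(h+k)\,\omega=\delta$.

## 5. Interpolation estimates

We first construct a discretely solenoidal interpolant that preserves vertex values and is consistent with the Stokes operator. The proof combines an interior estimate in the style of Arnold and Liu (1995) with the divergence correction of Diening, Storn and Tscherpel (2022). Put $\|w\|_Y=\|Aw\|+\|w\|_{H^3(\Omega_3)}$.

**Lemma 5.1** *There is a linear operator $\Pi_h:D(A)\to Z_h$ with $i_h\Pi_hw=i_hw$ on $\Omega_1$ and*

$$\|w-\Pi_hw\|_1+h^{1/2}\|w-\Pi_hw\|_{L^\infty}\lesssim h\|Aw\|,\qquad\|A_h\Pi_hw-P_hAw\|\lesssim h\|w\|_Y.$$

*Proof.* Let $w_h=A_h^{-1}P_hAw$, with discrete pressure $\pi_h$, and put $e=w-w_h$ and $q=\pi_w-\pi_h$. Fix $\chi\in C_c^\infty(\Omega_3)$ with $\chi=1$ near $\bar\Omega_2$. Let $|y|_h$ be the sum of $\|y\|_1$ and $h$ times the cellwise $H^2$ norm of $y$. The standard estimates give $|\chi e|_h\lesssim h\|Aw\|$.

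*Step 1: the bound $|\chi e|_h\lesssim h^2\|w\|_Y$.* For $\phi\in H_0^2(\Omega)^d$, Galerkin orthogonality gives

$$(q,\nabla\cdot\phi)=(q,\nabla\cdot(\phi-I_h\phi))-(\nabla e,\nabla(\phi-I_h\phi))-(e,\Delta\phi).$$

The right-hand side is $O(h^2\|Aw\|\|\phi\|_2)$. By (F3), after adding a constant of size $O(h\|Aw\|)$ to $\pi_h$, we have $\|q\|_{H^{-1}}\lesssim h^2\|Aw\|$.

Let $\mathfrak a(e,q;\phi,\psi)=(\nabla e,\nabla\phi)-(q,\nabla\cdot\phi)+(\nabla\cdot e,\psi)$, and take a discrete pair with $\|\phi\|_1+\|\psi\|=1$. The product rule and one integration by parts give

$$\mathfrak a(\chi e,\chi q;\phi,\psi)=\mathfrak a(e,q;\chi\phi,\chi\psi)+O(\|e\|+\|q\|_{H^{-1}}).$$

Discrete functions satisfy the superapproximation estimates

$$|\chi\phi-I_h(\chi\phi)|_h\lesssim h\|\phi\|_1,\qquad\|\chi\psi-i_h(\chi\psi)\|\lesssim h\|\psi\|.$$

By Galerkin orthogonality, it follows that $|\mathfrak a(\chi e,\chi q;\phi,\psi)|\lesssim h^2\|Aw\|$.

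Now split $e=(w-I_hw)+(I_hw-w_h)$. Split $q$ in the same way near $\operatorname{supp}\chi$, where $\pi_w$ is smooth. Interpolation and superapproximation show that $(\chi e,\chi q)$ differs from a discrete pair by $O(h^2\|w\|_Y)$ in the norm $|\cdot|_h+\|\cdot\|$. The discrete stability of $\mathfrak a$ and an inverse inequality finish this step.

*Step 2: correction of the vertex values.* For each vertex, choose an adjacent cell and an affine function $\phi_i^*$ on it, extended by zero, with $(\phi_i^*,\phi_j)=\delta_{ij}$. Put

$$g=\sum_i(\nabla\cdot(\chi e),\phi_i)\,\phi_i^*.$$

Since $(\nabla\cdot e,\phi_i)=0$, a coefficient vanishes whenever $\chi$ is constant on $\operatorname{supp}\phi_i$. Hence $g$ is supported in $U=\Omega_3\setminus\bar\Omega_2$. It has mean zero, and $\|g\|\lesssim|\chi e|_h$. The field $y=\chi e-\mathcal B_Ug$ is then orthogonal to $\nabla L_h$.

Let $\mathcal Q_h\psi=\sum_i\phi_i\,(\psi,\phi_i)/(1,\phi_i)$ be the quasi-interpolant of Carstensen (1999), and put $y_1=i_h(\chi e)-\mathcal Q_h\mathcal B_Ug$. Then $y_1=i_he$ on $\Omega_1$, and

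$$\|y_1\|_1+h^{-1}\|y-y_1\|\lesssim|\chi e|_h.$$

Summing over the edges $[x_i,x_j]$, define

$$c=y_1+\sum_{[x_i,x_j]}(y-y_1,\ \phi_i\nabla\phi_j-\phi_j\nabla\phi_i)\,b_{ij},\qquad b_{ij}=\frac{\phi_i\phi_j\,(x_j-x_i)}{(\phi_i,\phi_j)}.$$

Only edges away from $\partial\Omega$ contribute, so $c\in V_h$. For $\psi\in L_h$ we have

$$(b_{ij},\nabla\psi)=\psi(x_j)-\psi(x_i),\qquad\nabla\psi=\sum_{[x_i,x_j]}(\psi(x_j)-\psi(x_i))(\phi_i\nabla\phi_j-\phi_j\nabla\phi_i).$$

Therefore $(c,\nabla\psi)=(y,\nabla\psi)=0$, that is, $c\in Z_h$. The fields $b_{ij}$ vanish at all vertices, and scaling gives $\|c\|_1\lesssim|\chi e|_h$.

Set $\Pi_hw=w_h+c$. The vertex property and the $H^1$ bound follow at once. The $L^\infty$ bound follows by comparison with $I_hw$ and the inverse inequality between $L^\infty$ and $L^6$. Finally, $\|A_hc\|\lesssim h^{-1}\|c\|_1\lesssim h\|w\|_Y$ by Step 1. ∎

A direct use of (9) bounds the linear interpolation error against $m$ only to first order. The positivity of $m$ gives one more power of $h$.

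**Lemma 5.2** *For $w\in L^2(H^3(\Omega_3))^d$, we have $\langle m,|w-i_hw|\rangle\lesssim\omega h^2\|w\|_{L^2(H^3(\Omega_3))}$.*

*Proof.* Fix $t$ and put $g=|D^2w(t)|\in H^1(\Omega_3)$. For the vertices of cells meeting $\Omega_1$, let $\gamma_i$ be the root mean square of $g$ over $\operatorname{supp}\phi_i$. Put $\Gamma=\sum_i\gamma_i\phi_i$. The cellwise interpolation estimate from $H^2$ to $L^\infty$ gives $|w-i_hw|\lesssim h^2\Gamma$ on $\Omega_1$.

For neighbouring vertices, Poincaré's inequality bounds $|\gamma_i-\gamma_j|$ by $Ch^{1-d/2}$ times the $L^2$ norm of $\nabla g$ on the two patches. Hence $\|\Gamma\|_{H^1(\Omega_1)}\lesssim\|g\|_{H^1(\Omega_3)}$. Now apply (9) to $\Gamma$. ∎

We turn to interpolation in time. If $\sigma=1/2$, put $w=Sv$. If $\sigma=1$, put $w=\zeta Sv+(1-\zeta)v$, where $\zeta$ is a fixed smooth function with values in $[0,1]$, zero on $[0,t_*/4]$ and one on $[t_*/2,T]$. Let $\hat w$ be the piecewise linear interpolant of the values $w(t_n)$. The *discrete companion* of $v$ is

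$$\tilde v\in X_h,\qquad\tilde v^n=\Pi_hw(t_n).$$

**Lemma 5.3** *We have $\hat w\in X_{\rm ad}$, $\tilde v\in X^h_{\rm ad}$, and*

$$\|\hat w-v\|_X\lesssim\delta,\qquad\|\hat w\|_{L^2(H^3(\Omega_3))}\lesssim1,\qquad J'(v)(\hat w-v)\lesssim\delta^2,\tag{13}$$

$$
\begin{aligned}
&\|\tilde v-v\|_{L^\infty(H^1)}+\|\tilde v^--v\|_{L^\infty(H^1)}+\|d_t\tilde v-v'\|_Q\\
&\qquad+\|\mathcal L_h\tilde v-P_h\mathcal Lv\|_Q+\|E_h(\tilde v)-u\|_Q\lesssim\delta .
\end{aligned}\tag{14}
$$

*In particular, $\|\tilde v\|_{X_h}\lesssim1$.*

*Proof.* Lemmas 3.1–3.3, the identity $(Sv)'=(v_\tau-v_{2\tau})/\tau$ and the inequality $k\le\tau$ give

$$
\begin{gathered}
\|w-v\|_X\lesssim\delta,\qquad\|w''\|_Q+\|Aw'\|_Q+\|w'\|_{L^\infty(V)}\lesssim\omega,\\
\max_t\|Aw(t)\|\lesssim\omega^{1/2},\qquad\sum_nk\|w(t_n)\|_Y^2\lesssim1 .
\end{gathered}
$$

For $\sigma=1/2$, the third bound uses $v\in L^4(D(A))$. The first two estimates in (13) follow.

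By convexity, $w$ and $\hat w$ take values in $K$, and $|w|\le r$ outside $\Omega_0$. The vertex values of $\tilde v^n$ in $\Omega_0$ are those of $w(t_n)$. Elsewhere they differ from those of $w(t_n)$ by $O((h\omega)^{1/2})$, which tends to zero. Thus $\tilde v\in X^h_{\rm ad}$.

On the support of $\mu$, we can write $\hat w(t)=\int_0^{3\tau}a(t,s)\,v_s(t)\,ds$ with $0\le a\le1/\tau$ and $\int a\,ds=1$. Since $\theta\cdot(v-v_s)\ge0$, we obtain from (6) and (7) that

$$J'(v)(\hat w-v)\le\frac1\tau\int_0^{3\tau}J'(v)(v_s-v)\,ds\lesssim\delta^2.$$

The first four bounds in (14) follow from the estimates for $w$ and Lemma 5.1, applied to the values $w(t_n)$ and their difference quotients. For the last one, write

$$
\begin{aligned}
E_h(\tilde v)-u={}&(\mathcal L_h\tilde v-P_h\mathcal Lv)+P_h\big(N(\tilde v^-,\tilde v^-)-N(v,v)\big)\\
&+P_h(1-P)N(v,v)+(P_hu-u).
\end{aligned}
$$

The second term is $O(\delta)$ by (1), and the fourth is $O(h)$ by Lemma 3.2. By (F2), the third equals $P_h\nabla q=P_h\nabla(q-i_hq)$ with $q$ bounded in $L^2(H^2)$. So it is $O(h)$ as well. ∎

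## 6. Convergence analysis

We first show that $\tilde v$ almost satisfies the discrete variational inequality. The combination of vertex constraints, a lift and an $H^{-1}$ multiplier has a precedent for scalar elliptic problems in Brenner and Sung (2017).

**Lemma 6.1** *For all $e\in X_h$,*

$$|J_h'(\tilde v)e-J'(v)e^c|\lesssim\delta\|e\|_{X_h}.\tag{15}$$

*If $\tilde v+e\in X^h_{\rm ad}$, then*

$$J_h'(\tilde v)e\ge-C\delta\,(\delta+\|e\|_{X_h}).\tag{16}$$

*Proof.* Since $E_h(\tilde v)$ takes values in $Z_h$,

$$J_h'(\tilde v)e=(\tilde v-z,e)_Q+\alpha\big(E_h(\tilde v),\ \mathcal L_he+N(\tilde v^-,e^-)+N(e^-,\tilde v^-)\big)_Q .$$

By (14) and (1), this equals $(v-z,e)_Q+(f_0,e^-)_Q+\alpha(u,\mathcal L_he)_Q$ up to $O(\delta\|e\|_{X_h})$. In view of (5), (8) and (12), it remains to estimate

$$(\lambda,\mathcal L_he-\mathcal Le^c)_Q=-(\lambda',\hat e-e^c)_Q+(\lambda,A_h(e-\hat e))_Q.$$

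Here we used $\lambda(T)=0$, $e^0=0$ and $Ae^c=PA_h\hat e$. The first term is $O(\omega h^2\|e\|_{X_h})$. Put $\lambda_n=k^{-1}\int_{t_{n-1}}^{t_n}(t_n-t)\lambda(t)\,dt$, which vanishes for $t_n>T$. Summation by parts turns the second term into $\sum_n(\lambda_n-\lambda_{n+1},A_he^n)$. Its modulus is at most $k\|\lambda'\|_Q\|A_he\|_Q$. This proves (15).

Now let $y=\tilde v+e\in X^h_{\rm ad}$ and $\phi=\hat w+e^c$. On $\Omega_1$ we have $i_h\hat w+i_h\hat e=i_h\hat y\in K$, so that

$$\operatorname{dist}(\phi,K)\le|\hat w-i_h\hat w|+|e^c-i_h\hat e|.$$

Lemma 5.2, (9) and (12) give

$$\langle m,\operatorname{dist}(\phi,K)\rangle\lesssim\omega h^2+\omega h\|e\|_{X_h}\lesssim\delta^2+\delta\|e\|_{X_h}.$$

Since $J'(v)e^c=J'(v)(\phi-v)-J'(v)(\hat w-v)$, estimate (16) follows from (11), (13) and (15). ∎

For convex $J$, estimate (16) already gives the error bound. In the nonconvex case we also have to compare values of the cost. Estimate (14) only gives $J_h(\tilde v)-J(v)=O(\delta)$, but these errors nearly cancel for neighbouring stationary points.

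**Lemma 6.2** *Let $v^*$ be stationary for a desired state $z^*$, with the same $M$, $\sigma$ and $t_*$ as $v$. Let $\tilde v^*$ be its discrete companion, and let $J$ and $J_h$ refer to $z$. Then*

$$J_h(\tilde v^*)-J_h(\tilde v)\ge J(v^*)-J(v)-C\delta\,\big(\delta+\|v^*-v\|_X+\|z^*-z\|_Q\big).$$

*Proof.* Put $\xi=v^*-v$, $e=\tilde v^*-\tilde v$ and $\epsilon=\delta+\|\xi\|_X+\|z^*-z\|_Q$. Applying (14) to both points gives $\|e\|_{X_h}\lesssim\epsilon\lesssim1$ and

$$\|e-\xi\|_Q+\|e^--\xi\|_{L^\infty(H^1)}+\|E_h(\tilde v^*)-E_h(\tilde v)-E(v^*)+E(v)\|_Q\lesssim\delta .$$

Hence, by (1), the last three terms of (2) differ from their discrete counterparts by $O(\delta\epsilon)$. By (15), it remains to prove $J'(v)(e^c-\xi)\ge-C\delta\epsilon$. Write

$$e^c-\xi=\eta+(\hat w^*-v^*)-(\hat w-v),\qquad\eta=e^c-(\hat w^*-\hat w).$$

We have $\|\eta\|_X\lesssim\epsilon$. On $\Omega_1$,

$$\eta=(e^c-i_h\hat e)-(1-i_h)(\hat w^*-\hat w),$$

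so $\|\eta\|_{L^2(H^1(\Omega_1))}\lesssim h\epsilon$. Thus (9) and (10) give $|J'(v)\eta|\lesssim\delta\epsilon$.

The functional $J'(v)$ differs by $O(\epsilon)$ in $X^*$ from the derivative at $v^*$ of the cost with desired state $z^*$. Stationarity of $v^*$ and (13) therefore give $J'(v)(\hat w^*-v^*)\ge-C\delta\epsilon$. Finally, $J'(v)(\hat w-v)\lesssim\delta^2$ by (13). ∎

From now on, $\bar v$ satisfies Assumption 2.2 and $\tilde v$ denotes its discrete companion. We take $\sigma=1$ if $\bar v(T,x)\in\operatorname{int}K$ for all $x\in\bar\Omega$, and $\sigma=1/2$ otherwise. In the first case, (T) holds for $\bar v$ by continuity.

**Proposition 6.1** *For every $M_1>0$ there are $\rho,c,C>0$ such that, for small $h+k$,*

$$J_h(y)\ge J_h(\tilde v)+c\,\|y-\tilde v\|_{X_h}^2-C\delta^2$$

*for all $y\in X^h_{\rm ad}$ with $\|y\|_{X_h}\le M_1$ and $\|y-\bar v\|_Q\le\rho$.*

*Proof.* Put $M=\|\bar v\|_X+\|z\|_Q+2$. Take a ball in $X_h$ of radius at least $M_1$ that contains the discrete companions of all stationary points covered by Section 3 with this $M$. Let $\Lambda$ be the constant in the discrete version of (3) on that ball.

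Given $y$, let $v^*$ minimize

$$J(v)+\Lambda\|v-y\|_Q^2\quad\text{over }v\in X_{\rm ad}\text{ with }\|v-\bar v\|_X\le\rho_0.$$

Comparison with $\bar v$ gives $\kappa\|v^*-\bar v\|_X^2+\Lambda\|v^*-y\|_Q^2\le\Lambda\rho^2$. For small $\rho$, the ball constraint is therefore inactive. So $v^*$ is stationary for the desired state

$$z^*=z+2\Lambda(y-v^*),$$

and $\|v^*\|_X+\|z^*\|_Q\le M$. By Lemma 3.1, $v^*$ and $\bar v$ share a modulus of continuity, so they are uniformly close when $\rho$ is small. If $\sigma=1$, then $v^*$ thus satisfies (T) with the same $t_*$.

Let $e=y-\tilde v^*$. By (14), $\|z^*-z-2\Lambda e\|_Q\lesssim\delta$. Applying (16) at $v^*$, and changing the desired state back to $z$, gives

$$J_h'(\tilde v^*)e\ge(z^*-z,e)_Q-C\delta(\delta+\|e\|_{X_h})\ge2\Lambda\|e\|_Q^2-C\delta(\delta+\|e\|_{X_h}).$$

The discrete version of (3) now yields

$$J_h(y)-J_h(\tilde v^*)\ge\tfrac\alpha4\|e\|_{X_h}^2-C\delta(\delta+\|e\|_{X_h}).$$

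With $\xi=v^*-\bar v$, Lemma 6.2 and Assumption 2.2 give

$$J_h(\tilde v^*)-J_h(\tilde v)\ge\kappa\|\xi\|_X^2-C\delta(\delta+\|\xi\|_X+\|e\|_{X_h}).$$

Add the last two inequalities and apply Young's inequality. The claim follows, because $\|y-\tilde v\|_{X_h}\lesssim\|e\|_{X_h}+\|\xi\|_X+\delta$ by (14). ∎

We arrive at the main result.

**Theorem 6.1** *Let Assumptions 2.1 and 4.1 hold. Let $\bar v$ be a local solution of* (P) *satisfying Assumption 2.2, with control $\bar u$ and pressure $\bar p$. For all sufficiently small $h$ and $k$, problem $(\mathrm P_{kh})$ has a local solution with*

$$\|\bar u-\bar u_{kh}\|_Q+\|\bar v-\bar v_{kh}\|_{L^\infty(H^1)}+\|\bar p-\bar p_{kh}\|_Q\le C\,(h+k)^\sigma.\tag{17}$$

*Here $\sigma=1$ if $\bar v(T,x)\in\operatorname{int}K$ for all $x\in\bar\Omega$, and $\sigma=1/2$ otherwise. The constant $C$ is independent of $h$ and $k$.*

*Proof.* Let $\bar v_{kh}$ minimize $J_h$ over all $y\in X^h_{\rm ad}$ with $\|y-\tilde v\|_{X_h}\le\rho_1$. For a small fixed $\rho_1$, Proposition 6.1 applies to every such $y$. Since $J_h(\bar v_{kh})\le J_h(\tilde v)$, we get

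$$\|\bar v_{kh}-\tilde v\|_{X_h}\lesssim\delta.\tag{18}$$

So the ball constraint is inactive for small $h+k$, and $\bar v_{kh}$ is a local solution with control $\bar u_{kh}=E_h(\bar v_{kh})$.

By (18), (14) and (1), the first two terms of (17) are $O(\delta)$. So are $\|\bar v'-d_t\bar v_{kh}\|_Q$ and $\|N(\bar v,\bar v)-N(\bar v_{kh}^-,\bar v_{kh}^-)\|_Q$. The momentum equation shows that $\bar p\in L^2(H^1)$. Subtracting the continuous and discrete momentum equations and using the inf-sup condition bounds the pressure error. ∎

**Remark 6.1** *Order one in $k$ cannot be improved. If $g\in H^1(0,T';H)$ with $T'\le T$, and $g_k$ is constant on each time step, then*

$$\liminf_{k\to0}k^{-1}\|g-g_k\|_{L^2(0,T';L^2)}\ge12^{-1/2}\|g'\|_{L^2(0,T';L^2)}.\tag{19}$$

*This follows by Taylor expansion for smooth $g$, and in general by density. For $\sigma=1$, Lemma 3.3 gives $\bar u\in H^1(H)$ and $\bar u(T)=0$. Hence, if $h\lesssim k$ and $\bar u\ne0$, the control error is exactly of order $k$.*

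## 7. Concrete settings

Assumptions 2.1 and 4.1 remain in force, and $\sigma$ is as in Theorem 6.1.

### 7.1. The Stokes equations

For $N=0$, both $J$ and $J_h$ are strongly convex. By (2), the minimizer of $J$ satisfies Assumption 2.2 with $\kappa=\alpha/2$.

**Corollary 7.1** *If $N=0$, then* (P) *and $(\mathrm P_{kh})$ have unique solutions, and these satisfy* (17) *for small $h$ and $k$.*

### 7.2. Global solutions for bounded $K$

For bounded $K$, the constraint itself controls the convective term. This holds in three dimensions too, and also for the discrete problem, where only vertex values are constrained.

**Theorem 7.1** *Let $K$ be bounded. Then* (P) *has a global solution. If this solution is unique and satisfies Assumption 2.2, then all global solutions of $(\mathrm P_{kh})$ satisfy* (17) *for small $h$ and $k$.*

*Proof.* For $v\in X_{\rm ad}$ we have $\|N(v,v)\|_Q\lesssim\|\nabla v\|_Q\lesssim\|v\|_X^{1/2}$. So $J$ is coercive on $X_{\rm ad}$, and a minimizer exists.

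Let $y$ be a discrete global solution. Since $J_h(y)\le J_h(0)$, both $\|y\|_Q$ and $\|E_h(y)\|_Q$ are bounded. Moreover,

$$\|y^n\|_{L^\infty}\le C+\|y^n-i_hy^n\|_{L^\infty}\le C+Ch^{1/2}\|A_hy^n\|.$$

The numbers $a_n=(\sum_{j\le n}k\|(\mathcal L_hy)^j\|^2)^{1/2}$ therefore satisfy

$$a_0=0,\qquad a_n\le C\big(1+a_{n-1}^{1/2}+h^{1/2}a_{n-1}^2\big).$$

For small $h$, induction gives $\|y\|_{X_h}\le M_1$ with a fixed $M_1$.

As $h,k\to0$, a subsequence of the lifts $y^c$ converges weakly in $X$ and strongly in $L^2(V)$ to some $v$. By the estimates of Section 4, the functions $y$, $y^-$, $\hat y$ and $i_h\hat y$ converge to $v$ in $L^2(H^1)$. In particular, $v\in X_{\rm ad}$. For $\phi\in C([0,T];D(A))$,

$$(E_h(y),\phi)_Q=(d_ty,\phi)_Q+(G_hy,A\phi)_Q+(N(y^-,y^-),P_h\phi)_Q\to(E(v),\phi)_Q.$$

Hence $J(v)\le\liminf J_h(y)\le\lim J_h(\tilde v)=J(\bar v)$, and uniqueness gives $v=\bar v$. Thus Proposition 6.1 applies to all discrete global solutions for small $h+k$. It gives (18), and hence (17). ∎

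### 7.3. Constraints that are active at the final time

We finally show that the condition on $\bar v(T)$ cannot be dropped from the first order estimate.

**Theorem 7.2** *Let $N=0$. For every $\Omega$, $T$ and $\alpha$ there are $b>0$ and $z\in L^2(Q)^d$ such that the optimal control for $K=\{y:y_1\le b\}$ satisfies*

$$k^{-1}\|\bar u-u_k\|_Q\to\infty\quad\text{as }k\to0$$

*for every family of functions $u_k$ that are constant on the time steps.*

*Proof. Step 1: a pressure gradient.* If $0\le\varphi\in C_c^\infty(\Omega)$ is not zero, then $P(\varphi e_1)\notin V$. Otherwise, $\varphi e_1-P(\varphi e_1)$ would be a gradient in $H_0^1(\Omega)^d$. Its zero extension would then be the gradient of a compactly supported function, and so have mean zero. Fields in $H$ have mean zero too, which contradicts $\int\varphi>0$.

Consequently, some eigenfunction $a$ of $A$ has $\partial_1\pi_a\not\equiv0$. If not, density would give $(Aw,\varphi e_1)=(\nabla w,\nabla(\varphi e_1))$ for all $w\in D(A)$, which forces $P(\varphi e_1)\in V$. After multiplying $a$ by a constant, we have $\partial_1\pi_a\le-1$ on a ball $U\Subset\Omega$.

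*Step 2: the state.* Choose a solenoidal $W\in C_c^\infty(U)^d$ such that $W_1\le1$ and $Z=\{W_1=1\}$ is a box with nonempty interior. One can take $W=\partial_2\Psi\,e_1-\partial_1\Psi\,e_2$ with a suitable product $\Psi$ of functions of one variable. Take $\varphi$ as in Step 1 with support in $Z$, and put $g=-P(\varphi e_1)$.

For $\varepsilon>0$, let $a_\varepsilon\in C_c^\infty(\Omega)^d$ be solenoidal and equal to $-a-\varepsilon A^{-1}g$ on $U$. Such a field is obtained by cutting off a local vector potential. The field $y=a+a_\varepsilon+bW$ lies in the domain of every power of $A$, and $\pi_y=\pi_a$. Define

$$v^0(t)=\varepsilon A^{-1}e^{-(T-t)A}g+y+(T-t)Ay.$$

Then $v^0$ is continuous on $\bar Q$, $\mathcal Lv^0(T)=2\varepsilon g$, and $v^0(T)=bW$ on $U$. On $Z$ we have $\Delta W_1=0$, and therefore

$$\partial_tv^0_1=-\partial_1\pi_a+\varepsilon\big(e^{-(T-t)A}g-\Delta A^{-1}g\big)_1 .$$

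The expression in parentheses is bounded on $(0,T)\times U$. Indeed, the vorticity of $e^{-sA}g$ solves the heat equation with smooth initial data, so the interior argument of Lemma 3.2 applies.

Fix $\varepsilon$ so small that the term containing $\varepsilon$ has modulus at most $1/2$ on $(0,T)\times U$. Then fix $b$ so large that $v_1^0(T)<b$ on $\bar\Omega\setminus Z$. By continuity of $\Delta W_1$, we have $\partial_tv_1^0>0$ on a neighbourhood of $Z$, for all $t$. Hence $v^0_1\le b$ for all $t$ near $T$. Multiplying $v^0$ by a smooth cutoff in time, with values in $[0,1]$ and equal to one near $T$, gives some $\bar v\in X_{\rm ad}$.

*Step 3: optimality.* Put $\bar u=\mathcal L\bar v$ and $z=\bar v+\alpha(-\bar v''+A^2\bar v)$. The exponential term of $v^0$ is annihilated by $-\partial_t^2+A^2$, so $z\in L^2(Q)^d$. Integration by parts gives

$$J'(\bar v)(\phi-\bar v)=2\alpha\varepsilon\,(\varphi,\ b-\phi_1(T))\ge0\quad\text{for all }\phi\in X_{\rm ad}.$$

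Thus $\bar v$ is optimal. Near $T$ we have $\bar u=2\varepsilon e^{-(T-t)A}g+(T-t)A^2y$. Since $g\notin V$, it follows that $\|\bar u'\|_{L^2(0,T';L^2)}\to\infty$ as $T'\uparrow T$. The claim now follows from (19). ∎
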